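\documentclass[11pt,reqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\B{\mathcal{B}}
\def\Dc{\mathcal{D}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Tc{\mathcal{T}}
\def\eps{\varepsilon}

\title{Optimal Equilibria for Stopping Hunt Processes\\ under Decreasing Impatience}
\author{Claude}
\date{Autonomous unpublished manuscript}

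\begin{document}
\maketitle

\begin{abstract}
We consider time-inconsistent stopping of an arbitrary Hunt process, with a log sub-additive discount function and a nonnegative continuous payoff, under the usual integrability and transversality conditions. We prove that there is an equilibrium which is optimal among \emph{all} equilibria. It is also at least as good as every randomized, history-dependent plan that no future self would cut short, and its value is a decreasing limit of classical optimal stopping values. Neither Hunt's hypothesis nor a reference measure is needed. The theorem holds for a wider class of superadditive rewards, which includes a form of loss aversion. We then show that optimal equilibria exist for all bounded, nonnegative, \emph{finely} continuous Borel payoffs if and only if every bounded Borel $1$-excessive function is regular. For L\'evy processes with resolvent densities, this is equivalent to Hunt's hypothesis. For continuous processes, it is strictly stronger.
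\end{abstract}

\section{Introduction}
Strotz \cite{Strotz} asked two things of an agent whose preferences change over time. She should determine which plans her future selves will carry out, and she should then adopt the best of these plans. The second task need not have a solution. The agent consists of many selves, and nothing guarantees that they rank the feasible plans in the same way.

For stopping under decreasing impatience, Huang and Zhou showed that the selves can agree. In discrete time \cite{HZ19}, and for one-dimensional diffusions \cite{HZ20}, they found an \emph{optimal equilibrium}: a stopping region which is an equilibrium in the sense of Huang and Nguyen-Huu \cite{HN18}, and whose value dominates that of every other equilibrium at every state. Huang and Wang \cite{HW21} took up the problem for continuous processes in $\R^d$, using probabilistic potential theory. Their theorem has three restrictions. The process must have a reference measure. It must satisfy \emph{Hunt's hypothesis}, that semipolar sets are polar. Finally, optimality is obtained only among finely closed equilibria which differ from their closures by a semipolar set.

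The second restriction excludes many standard problems. Hunt's hypothesis fails as soon as the state contains a clock, because a time slice is visited exactly once. It fails for the same reason if the state contains the running integral of a positive price, or the running maximum of a Brownian motion. Finite horizons, Asian payoffs and lookback payoffs are therefore not covered. Moreover, the continuous-time results above compare stopping regions only with other stopping regions. They leave open whether the agent could do better by remembering the past or by tossing coins.

This paper solves Strotz's second problem in this setting, without the three restrictions. Let $X$ be any Hunt process on a Polish space, $\delta$ a log sub-additive discount function, and $f\ge0$ a continuous payoff. Suppose that $\delta(t)f(X_t)$ has an integrable supremum and tends to zero. Starting from $S_0=\emptyset$, consider the classical problems
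\[
U_n(x)=\sup_{\tau\le\rho_{S_n}}\E^x[\delta(\tau)f(X_\tau)],\qquad
S_{n+1}=\{x:\ \tau=0\text{ is the only maximizer for }U_n(x)\},
\]
where $\rho_S$ is the hitting time of $S$. Our main result, Theorem~\ref{thm:main}, states that the fine closure $R_\star$ of $\bigcup_nS_n$ is a Borel equilibrium, that it is optimal among all equilibria, and that its value is $\lim_nU_n$. It also compares $R_\star$ with general plans. Call a randomized, history-dependent plan \emph{self-enforcing} if every self who is told to continue is willing to do so. Then every self-enforcing plan stops no later than $\rho_{R_\star}$, and earns no more. To our knowledge, this is new even for one-dimensional diffusions.

The constructions in \cite{HZ20,HW21} intersect equilibria, and so approach the optimal region from the outside. Hitting times do not behave well under decreasing limits of sets, which is one reason why Hunt's hypothesis and the boundary condition are needed there. We approach the region from the inside. The central fact is that the \emph{largest} maximizer $\hat\tau_n$ for $U_n$ satisfies
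\[
\rho_{S_{n+1}}\le\hat\tau_n\le\rho_{S_n};
\]
see Proposition~\ref{prop:step}. The maximizers are thus squeezed onto a hitting time, and the limiting region is an equilibrium. The same proposition supplies the measurability for which a reference measure was used in \cite{HW21}. Discounting enters only through a superadditivity inequality, so we prove the theorem for all sufficiently continuous rewards that satisfy it. These include rewards with loss aversion around a moving reference point (Example~\ref{eg:more}).

Potential theory does decide a related question. Keep $\delta$ fixed, and let the payoff range over all bounded, nonnegative, finely continuous Borel functions. Theorem~\ref{thm:iff} shows that an optimal equilibrium always exists if and only if the bounded Borel $1$-excessive functions of $X$ are regular. For L\'evy processes with resolvent densities, this gives a game-theoretic characterization of Hunt's hypothesis. For continuous processes, Hunt's hypothesis is necessary but not sufficient (Corollary~\ref{cor:hunt}).

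Finally, the comparison with randomized plans yields a dimension reduction principle (Corollary~\ref{cor:reduce}). We use it to solve the butterfly spread example of \cite{HW21} in the parameter range left open in \cite[Remark 4.9]{HW21}.

\subsection{Related Developments}
Building the optimal region by successive enlargement is an idea of Bayraktar, Zhang and Zhou \cite[Theorem 2.2]{BZZ21}. They carried it out for Markov chains with bounded jump rates, and asked about extensions to diffusions. Their proof depends on the holding times of the chain. A discrete-time version is in \cite{BWZ22}, and Jin and Yang \cite{JY26} give a recent treatment of stopping with general time-inconsistent objectives. We claim no priority for the idea of tightening a deadline repeatedly. Lemma~\ref{lem:wait} below is a version of the computation in \cite[Lemma 3.1]{HZ20}.

The equilibria of \cite{HN18} are now often called \emph{mild}. The more demanding \emph{weak} and \emph{strong} equilibria were introduced in \cite{CL18} and \cite{BZZ21}, and are compared for one-dimensional diffusions in \cite{BWZ23}. Mixed equilibria are studied in \cite{CL20,BCL24}. Very recently, Wang and Zhou \cite{WZ26} constructed a weak equilibrium for multi-dimensional diffusions with continuous transition densities on a finite horizon. Their theorem does not address optimality. For the rewards considered here, all of these notions produce self-enforcing plans, so the value of $R_\star$ bounds all of their values. We do not study whether $R_\star$ is itself weak or strong.

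\subsection{Organization of the Paper}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:deadline} analyzes one step of the iteration. Section~\ref{sec:main} proves the main theorem and applies it to the butterfly spread. Section~\ref{sec:hunt} treats finely continuous payoffs. Two auxiliary proofs are in the appendices.

\section{The Setup and Preliminaries}\label{sec:setup}
Let $E$ be a Polish space with Borel $\sigma$-algebra $\B$. Let $\Omega$ be the space of c\`adl\`ag paths $[0,\infty)\to E$, with coordinate process $X$, shifts $\theta_t$ and raw filtration $(\Fc^0_t)$. Throughout, $(\P^x)_{x\in E}$ is a \emph{Hunt process}. This means that $x\mapsto\P^x$ is a Borel kernel with $\P^x(X_0=x)=1$, that the usual augmented filtration $(\Fc_t)$ is right-continuous, and that $X$ is strong Markov and quasi-left-continuous with respect to it. The last property says that $X_{\tau_n}\to X_\tau$ a.s.\ on $\{\tau<\infty\}$ whenever stopping times $\tau_n$ increase to $\tau$. When no measure is specified, ``a.s.'' means $\P^x$-a.s.\ for every $x$.

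The continuous processes of \cite{HW21} are Hunt processes, as are L\'evy processes. A finite horizon is included by adding time to the state and freezing the process at the horizon. We refer to \cite{BG68,Sharpe} for the basic theory.

Let $\Tc$ be the set of $[0,\infty]$-valued $(\Fc_t)$-stopping times, and $\Tc^0\subseteq\Tc$ the set of $(\Fc^0_{t+})$-stopping times. Elements of $\Tc^0$ are Borel functions on $\Omega$. For $\sigma,\eta\in\Tc$, define the stopping time
\[
\sigma\oplus\eta:=\sigma+\eta\circ\theta_\sigma\qquad(:=\infty\text{ on }\{\sigma=\infty\}).
\]
For $R\in\B$, the entry time and the hitting time are
\[
\tau_R:=\inf\{t\ge0:X_t\in R\},\qquad \rho_R:=\inf\{t>0:X_t\in R\}.
\]
Both belong to $\Tc$, and $t\oplus\rho_R\downarrow\rho_R$ as $t\downarrow0$. Put $R^r:=\{x:\P^x(\rho_R=0)=1\}$. By the zero-one law, $\rho_R>0$ $\P^x$-a.s.\ when $x\notin R^r$. The \emph{fine closure} of $R$ is $R^*:=R\cup R^r$.

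\begin{Remark}\label{rem:section}
Let $\eta\in\Tc$ and $R\in\B$. Suppose that, for every $\sigma\in\Tc$, we have $\eta\le\sigma$ a.s.\ on $\{\sigma<\infty,\ X_\sigma\in R\}$. Then $\eta\le\tau_R$ a.s. This is the optional section theorem, applied to $\{(t,\omega):t<\eta(\omega),\ X_t(\omega)\in R\}$.
\end{Remark}

\subsection{Rewards}
A \emph{reward} is a Borel map $Z:[0,\infty]\times\Omega\to[-\infty,\infty]$ such that $Z_0=f(X_0)$ for some Borel function $f:E\to\R$. The self at time $s$ restarts the clock. She values stopping at time $s+t$ by $Z_t\circ\theta_s$, and in particular values immediate stopping by $f(X_s)$. Put $\overline Z:=\sup_{t\le\infty}|Z_t|$.

\begin{Assumption}\label{asm:A}
For every $x\in E$, we have $\E^x[\overline Z]<\infty$. Moreover, $Z_{\tau_n}\to Z_\tau$ $\P^x$-a.s.\ whenever $\tau_n,\tau\in\Tc$ and $\tau_n\to\tau$ $\P^x$-a.s.\ in $[0,\infty]$.
\end{Assumption}

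By passing to subsequences and using dominated convergence, we obtain
\begin{equation}\label{L1}
\E^x[Z_{\tau_n}]\to\E^x[Z_\tau]\quad\text{whenever }\tau_n\to\tau\text{ in }\P^x\text{-probability}.
\end{equation}

\begin{Assumption}[Superadditivity]\label{asm:B}
There is a progressively measurable process $M$ with values in $[0,\infty)$ such that, a.s.,
\[
Z_{s+t}-Z_s\ge M_s\,(Z_t-Z_0)\circ\theta_s\qquad\text{for all }s\in[0,\infty),\ t\in[0,\infty].
\]
\end{Assumption}

In words, a delay which benefits a later self also benefits the earlier ones. To verify Assumption~\ref{asm:A}, we use the following notion.

\begin{Definition}
A Borel function $h:E\to\R$ is \emph{regular} if, for every $x\in E$ and all $\tau_n,\tau\in\Tc$ with $\tau_n\to\tau$ $\P^x$-a.s., we have $h(X_{\tau_n})\to h(X_\tau)$ $\P^x$-a.s.\ on $\{\tau<\infty\}$.
\end{Definition}

The next lemma is proved in Appendix~\ref{app:A}.

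\begin{Lemma}\label{lem:regular}
If $t\mapsto h(X_t)$ is a.s.\ c\`adl\`ag, it suffices to check regularity along nondecreasing sequences $(\tau_n)$. In particular, continuous functions are regular.
\end{Lemma}

\begin{Example}[Decreasing impatience]\label{eg:DI}
Let $\delta:[0,\infty]\to[0,1]$ be continuous and nonincreasing, with
\begin{equation}\label{DI}
\delta(0)=1,\qquad\delta(\infty)=0,\qquad\delta(s)\delta(t)\le\delta(s+t)\quad\forall s,t\ge0.
\end{equation}
These conditions imply $0<\delta(t)<1$ for $0<t<\infty$. For a Borel function $f\ge0$, set
\begin{equation}\label{Zdisc}
Z_t:=\delta(t)f(X_t)\quad(t<\infty),\qquad Z_\infty:=0.
\end{equation}
Assumption~\ref{asm:B} holds with $M_s=\delta(s)$. Assumption~\ref{asm:A} holds if $f$ is regular and
\begin{equation}\label{integrable}
\E^x\Big[\sup_{t\ge0}\delta(t)f(X_t)\Big]<\infty,\qquad\lim_{t\to\infty}\delta(t)f(X_t)=0\quad\P^x\text{-a.s.},\qquad\forall x\in E.
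\end{equation}
For continuous $f$, these are the conditions imposed on $\delta$ and $f$ in \cite{HZ20,HW21}.
\end{Example}

\begin{Example}[Running rewards and loss aversion]\label{eg:more}
One may add $\int_0^t\delta(s)g(X_s)ds$ to the reward of Example~\ref{eg:DI}, where $g\ge0$ is Borel and $\E^x\int_0^\infty\delta(s)g(X_s)ds<\infty$ for all $x$. Both assumptions persist, with the same $M$.

For a different source of time inconsistency, let $E=\R$, let $f\ge0$ be continuous, and set
\[
Z_t:=\delta(t)f(X_t)\,e^{\mu(X_t-X_0)},\qquad\mu(a):=\min\{\gamma_1a,\gamma_2a\},\qquad 0\le\gamma_1<\gamma_2,
\]
with $Z_\infty:=0$. Each self measures gains and losses from her own state, and losses weigh more. Since $\mu(a+b)\ge\mu(a)+\mu(b)$, Assumption~\ref{asm:B} holds with $M_s=\delta(s)e^{\mu(X_s-X_0)}$. Assumption~\ref{asm:A} holds if $\E^x[\overline Z]<\infty$ for all $x$ and $Z_t\to0$ a.s.
\end{Example}

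\subsection{Equilibria and Self-enforcing Plans}
Suppose that $\E^x[\overline Z]<\infty$ for all $x$. For $R\in\B$, put
\[
J(x,R):=\E^x[Z_{\rho_R}],\qquad V(x,R):=f(x)\vee J(x,R).
\]

\begin{Definition}
A set $R\in\B$ is an \emph{equilibrium} if $J(\cdot,R)\le f$ on $R$ and $J(\cdot,R)\ge f$ off $R$. The set of all equilibria is denoted by $\Ec$. An equilibrium $R$ is \emph{optimal among} $\Ec$ if $V(x,R)\ge V(x,R')$ for all $R'\in\Ec$ and $x\in E$.
\end{Definition}

The two inequalities are equivalent to the fixed-point condition $\Theta(R)=R$ of \cite{HN18,HW21}. We now enlarge the class of competitors.

\begin{Definition}\label{def:plan}
A \emph{plan} at $x$ is a $[0,\infty]$-valued random variable $T$ on an extension of $(\Omega,\P^x)$ such that, for each $t$, $\P^x(T\le t\mid\Fc_\infty)$ has an $\Fc_t$-measurable version. For $\sigma\in\Tc$, let
\[
\Gamma(\sigma,T):=(Z_{T-\sigma}-Z_0)(\theta_\sigma\omega)\ \text{ on }\{\sigma<T\},\qquad\Gamma(\sigma,T):=0\ \text{ otherwise}.
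\]
The plan is \emph{self-enforcing} if
\begin{equation}\label{SE}
\E^x[\Gamma(\sigma,T)\mid\Fc_\sigma]\ge0\quad\P^x\text{-a.s.},\qquad\forall\sigma\in\Tc.
\end{equation}
\end{Definition}

The first requirement says that $T$ does not anticipate $X$. The quantity $\Gamma(\sigma,T)$ is what the self at time $\sigma$ gains by following the plan instead of stopping. Its conditional expectation exists because $|\Gamma(\sigma,T)|\le2\overline Z\circ\theta_\sigma$ and $\E^{X_\sigma}[\overline Z]<\infty$ on $\{\sigma<\infty\}$.

\begin{Remark}\label{rem:SE}
Condition \eqref{SE} asks very little. It puts no constraint on selves who are told to stop. If the selves also observe part of the randomization, their incentive constraints imply \eqref{SE} by the tower property.

If $R\in\Ec$, then $\tau_R$ is self-enforcing at every $x$. Indeed, on $\{\sigma<\tau_R\}$ we have $X_\sigma\notin R$ and $\tau_R=\sigma\oplus\rho_R$, so the left side of \eqref{SE} equals $J(X_\sigma,R)-f(X_\sigma)\ge0$. Considering $x\in R$ and $x\notin R$ separately also gives $\E^x[Z_{\tau_R}]=V(x,R)$.
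\end{Remark}

\begin{Remark}\label{rem:quantile}
As is well known, every plan is a mixture of stopping times. For $q\in\Q_+$, let $A_q$ be an $\Fc^0_q$-measurable version of $\P^x(T\le q\mid\Fc_\infty)$, and put
\[
\tau_u:=\inf\{q\in\Q_+:A_q>u\}\in\Tc^0,\qquad u\in(0,1).
\]
The set $\{u:\tau_u<t\}$ has Lebesgue measure $\sup_{q<t}A_q=\P^x(T<t\mid\Fc_\infty)$. Hence the law of $(X,T)$ is the average over $u$ of the laws of $(X,\tau_u)$.
\end{Remark}

\section{Stopping before a Deadline}\label{sec:deadline}
Assumptions~\ref{asm:A} and~\ref{asm:B} are in force in this section and the next.

\subsection{The Largest Optimal Stopping Time}
Under a single probability measure, the existence of a largest optimal stopping time is classical; see \cite{EK81}. We need one Borel stopping time that serves all initial states, and we need to control maximizing sequences. We therefore give a direct proof.

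\begin{Lemma}\label{lem:largest}
Let $\eta\in\Tc^0$ and $U(x):=\sup\{\E^x[Z_\tau]:\tau\in\Tc,\ \tau\le\eta\ \P^x\text{-a.s.}\}$. There is $\hat\tau\in\Tc^0$ with $\hat\tau\le\eta$ such that, for every $x\in E$:
\begin{itemize}
\item[(i)] $\hat\tau$ is a maximizer for $U(x)$, and every maximizer $\tau$ satisfies $\tau\le\hat\tau$ $\P^x$-a.s.;
\item[(ii)] every maximizing sequence $(\tau_n)$ satisfies $\tau_n\vee\hat\tau\to\hat\tau$ in $\P^x$-probability.
\end{itemize}
\end{Lemma}

\begin{proof}
For each $q\in\Q_+$, fix a countable algebra generating $\Fc^0_q$. Write $q_A$ for the time equal to $q$ on $A$ and to $\infty$ off $A$. Let $\Dc\subseteq\Tc^0$ consist of all minima of $\eta$ and finitely many times $q_A$, with $A$ in the algebra attached to $q$. The set $\Dc$ is countable, and we enumerate it once and for all. Every $\tau\in\Tc$ equals $\inf_qq_{\{\tau<q\}}$. Hence, under each $\P^x$, every $\tau\le\eta$ is a limit in probability of elements of $\Dc$. By \eqref{L1}, $U(x)=\sup_{\tau\in\Dc}\E^x[Z_\tau]$, so $U$ is Borel.

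For $\tau\le\eta$, let $e^x(\tau):=U(x)-\E^x[Z_\tau]\ge0$. Since $Z_{\tau\vee\tau'}+Z_{\tau\wedge\tau'}=Z_\tau+Z_{\tau'}$,
\begin{equation}\label{subadd}
e^x(\tau\vee\tau')\le e^x(\tau)+e^x(\tau').
\end{equation}
Together with \eqref{L1}, this gives $e^x(\sup_{m\ge n}\tau_m)\le\sum_{m\ge n}e^x(\tau_m)$. Using \eqref{L1} once more,
\begin{equation}\label{limsup}
\sum_ne^x(\tau_n)<\infty\quad\Longrightarrow\quad\limsup_n\tau_n\text{ is a maximizer for }U(x).
\end{equation}

Let $\ell(t):=1-e^{-t}$, and define the Borel functions
\[
m_n(x):=\sup\{\E^x[\ell(\tau)]:\tau\in\Dc,\ e^x(\tau)<2^{-n}\}.
\]
Let $\tau^x_n$ be the first $\tau\in\Dc$ with $e^x(\tau)<2^{-n}$ and $\E^x[\ell(\tau)]>m_n(x)-2^{-n}$. Its index is a Borel function of $x$. Therefore
\[
\hat\tau(\omega):=\limsup_n\tau_n^{X_0(\omega)}(\omega)
\]
belongs to $\Tc^0$. By \eqref{limsup}, it is a maximizer for every $x$. By Fatou's lemma, $\E^x[\ell(\hat\tau)]\ge\lim_nm_n(x)$.

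Let $\tau$ be another maximizer for $U(x)$. By \eqref{subadd}, so is $\tau\vee\hat\tau$. Approximating it by elements of $\Dc$ shows that $\E^x[\ell(\tau\vee\hat\tau)]\le m_n(x)$ for all $n$. Hence $\E^x[\ell(\tau\vee\hat\tau)]\le\E^x[\ell(\hat\tau)]$, which proves (i).

For (ii), every subsequence of $(\tau_n)$ has a further subsequence along which $e^x(\tau_n)$ is summable. Along the latter, $\limsup\tau_n\le\hat\tau$ $\P^x$-a.s., by \eqref{limsup} and (i).
\end{proof}

Assumption~\ref{asm:B} is used only through the next lemma.

\begin{Lemma}\label{lem:wait}
Let $\eta\in\Tc^0$ satisfy $\E^y[Z_\eta]\ge f(y)$ for all $y\in E$. Then $\E^x[Z_{\sigma\oplus\eta}]\ge\E^x[Z_\sigma]$ for all $\sigma\in\Tc$ and $x\in E$.
\end{Lemma}

\begin{proof}
On $\{\sigma=\infty\}$ the two rewards agree. On $\{\sigma<\infty\}$, Assumption~\ref{asm:B} and the strong Markov property give
\[
\E^x[Z_{\sigma\oplus\eta}-Z_\sigma\mid\Fc_\sigma]\ge M_\sigma\big(\E^{X_\sigma}[Z_\eta]-f(X_\sigma)\big)\ge0.\qedhere
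\]
\end{proof}

\subsection{Tightening the Deadline}
The hitting time of a Borel set is in general only universally measurable. We isolate a class of sets for which it has a Borel version, and show that the iteration stays in this class.

\begin{Definition}
A set $S\in\B$ is \emph{tame} if $S\subseteq S^r$ and there is a single $\eta\in\Tc^0$ such that $\rho_S=\eta$ $\P^x$-a.s.\ for every $x\in E$.
\end{Definition}

The following lemma concerns only the process $X$.

\begin{Lemma}\label{lem:tame}
Let $S$ be tame.
\begin{itemize}
\item[(i)] $\tau_S=\rho_S$ a.s. For every $\sigma\in\Tc$, $\sigma\oplus\rho_S=\rho_S$ a.s.\ on $\{\sigma\le\rho_S\}$.
\item[(ii)] $S^*=S^r$ is Borel, $\rho_{S^*}=\rho_S$ a.s., and $(S^*)^r=S^*$. Also, $X_{\rho_S}\in S^*$ a.s.\ on $\{\rho_S<\infty\}$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) The times $\tau_S$ and $\rho_S$ agree if $X_0\notin S$, and both vanish a.s.\ if $X_0\in S$. The second claim follows, because $\sigma\oplus\tau_S=\tau_S$ on $\{\sigma\le\tau_S\}$.

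(ii) The set $S^r=\{x:\P^x(\eta=0)=1\}$ is Borel. By the strong Markov property, $\rho_S\le\sigma$ a.s.\ on $\{\sigma<\infty,\ X_\sigma\in S^r\}$. Remark~\ref{rem:section} gives $\rho_S\le\tau_{S^r}\le\rho_{S^r}\le\rho_S$ a.s., and hence $(S^r)^r=S^r$. The last claim is (i) with $\sigma=\rho_S$, combined with the strong Markov property.
\end{proof}

For a tame set $S$, define
\begin{align}
U_S(x)&:=\sup\{\E^x[Z_\tau]:\tau\in\Tc,\ \tau\le\rho_S\ \P^x\text{-a.s.}\}\ \ge f(x),\label{US}\\
\Phi(S)&:=\{x\in E:\text{up to }\P^x\text{-null sets, }\tau=0\text{ is the only maximizer for }U_S(x)\}.\label{Phi}
\end{align}
Let $\hat\tau_S\in\Tc^0$ be the largest maximizer, given by Lemma~\ref{lem:largest}.

\begin{Remark}
In discrete time, one adds the states where $f$ strictly exceeds the best value of waiting. In continuous time, this adds no state outside $S^r$, since $\E^x[Z_{t\wedge\rho_S}]\to f(x)$ as $t\downarrow0$. Definition \eqref{Phi} requires instead that each individual way of waiting be strictly worse than stopping.
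\end{Remark}

\begin{Proposition}\label{prop:step}
Let $S$ be tame. Then $\Phi(S)$ is tame and contains $S$. Moreover, $X_{\hat\tau_S}\in\Phi(S)$ a.s.\ on $\{\hat\tau_S<\infty\}$, and
\begin{equation}\label{sandwich}
\rho_{\Phi(S)}=\inf_{q\in\Q_+}q\oplus\hat\tau_S\ \le\ \hat\tau_S\ \le\ \rho_S\quad\text{a.s.}
\end{equation}
\end{Proposition}

\begin{proof}
Write $A:=\Phi(S)$ and $\hat\tau:=\hat\tau_S$. By Lemma~\ref{lem:largest}(i), $A=\{x:\P^x(\hat\tau=0)=1\}$. So $A$ is Borel and contains $S^r\supseteq S$. Since $\E^y[Z_{\hat\tau}]=U_S(y)\ge f(y)$ for all $y$, Lemmas~\ref{lem:wait} and~\ref{lem:tame}(i) show that every stopping time $\sigma\le\rho_S$ satisfies
\begin{equation}\label{restart}
\sigma\oplus\hat\tau\le\sigma\oplus\rho_S=\rho_S\quad\text{a.s.},\qquad\E^x[Z_{\sigma\oplus\hat\tau}]\ge\E^x[Z_\sigma].
\end{equation}

\emph{Step 1: the largest maximizer stops in $A$.} By \eqref{restart} with $\sigma=\hat\tau$, the time $\hat\tau\oplus\hat\tau$ is a maximizer. It therefore equals $\hat\tau$ a.s. By the strong Markov property, $\P^{X_{\hat\tau}}(\hat\tau=0)=1$ a.s.\ on $\{\hat\tau<\infty\}$. This says that $X_{\hat\tau}\in A$.

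\emph{Step 2: if $x\in A$, then $t\oplus\hat\tau\to0$ in $\P^x$-probability as $t\downarrow0$.} If $x\in S^r$, this follows from $t\oplus\hat\tau\le t\oplus\rho_S\downarrow0$. Suppose $x\notin S^r$, and let $\sigma_t:=t\wedge\rho_S$. By \eqref{restart} and \eqref{L1},
\[
U_S(x)\ge\E^x[Z_{\sigma_t\oplus\hat\tau}]\ge\E^x[Z_{\sigma_t}]\longrightarrow f(x)=U_S(x).
\]
As $\hat\tau=0$ $\P^x$-a.s., Lemma~\ref{lem:largest}(ii) gives $\sigma_t\oplus\hat\tau\to0$ in probability. Since $\rho_S>0$ $\P^x$-a.s., we have $\P^x(\sigma_t=t)\to1$, and the claim follows.

\emph{Step 3: the hitting time of $A$.} By Step 1 and the Markov property, $\rho_A\le t\oplus\hat\tau$ a.s.\ for each $t>0$. Step 2 then gives $A\subseteq A^r$, so that $\rho_A=\tau_A$ a.s. Let $\eta:=\inf_{q\in\Q_+}q\oplus\hat\tau$. Then $\eta\in\Tc^0$ and $\eta\le\hat\tau$. By Step 1, $\tau_A\le\eta$ a.s.

For the reverse inequality, take $\sigma\in\Tc$ and work on $\{\sigma<\infty,\ X_\sigma\in A\}$. Put $t_k:=2^{-k}(\lfloor2^k\sigma\rfloor+1)-\sigma$. This variable is $\Fc_\sigma$-measurable and lies in $(0,2^{-k}]$, and $\sigma+t_k$ is rational. For $\eps>0$, the strong Markov property and Step 2 yield
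\[
\P^x(\eta>\sigma+\eps\mid\Fc_\sigma)\le\P^y(t\oplus\hat\tau>\eps)\big|_{y=X_\sigma,\ t=t_k}\longrightarrow0\qquad(k\to\infty).
\]
So $\eta\le\sigma$ a.s.\ on this event. By Remark~\ref{rem:section}, $\eta\le\tau_A$ a.s. This proves \eqref{sandwich} and shows that $A$ is tame.
\end{proof}

\section{Existence of an Optimal Equilibrium among $\Ec$}\label{sec:main}

\subsection{Deadlines Bind Self-enforcing Plans}
A self at a state in $\Phi(S)$ will not wait if she knows that the process will be stopped by time $\rho_S$. Neither memory nor randomization changes this.

\begin{Proposition}\label{prop:bind}
Let $S$ be tame, and let $T$ be a self-enforcing plan at $x$ with $T\le\rho_S$ $\P^x$-a.s. Then $T\le\rho_{\Phi(S)}$ $\P^x$-a.s.
\end{Proposition}

\begin{proof}
By \eqref{sandwich}, it suffices to fix $q\in\Q_+$ and prove that $T\le\sigma:=q\oplus\hat\tau_S$. By Proposition~\ref{prop:step}, $X_\sigma\in\Phi(S)$ a.s.\ on $\{\sigma<\infty\}$.

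We first claim that every $\tau\in\Tc^0$ with $\tau\le\rho_S$ $\P^x$-a.s.\ satisfies
\begin{equation}\label{strict}
\E^x[\Gamma(\sigma,\tau)\mid\Fc_\sigma]<0\quad\P^x\text{-a.s.\ on }\{\sigma<\tau\}.
\end{equation}
Let $\omega\otimes_s\omega'$ be the path equal to $\omega$ on $[0,s)$ and to $\omega'(\cdot-s)$ on $[s,\infty)$. For $\omega$ with $\sigma(\omega)<\infty$, the map
\[
\tau^\omega(\omega'):=\big(\tau(\omega\otimes_{\sigma(\omega)}\omega')-\sigma(\omega)\big)^+
\]
belongs to $\Tc^0$. On the event $\{\sigma<\tau\}\in\Fc_\sigma$, we have $0<\tau^\omega(\theta_\sigma\omega)\le\rho_S(\theta_\sigma\omega)$ $\P^x$-a.s. By the strong Markov property, for $\P^x$-a.e.\ $\omega$ in this event and $y:=X_\sigma(\omega)$,
\[
0<\tau^\omega\le\rho_S\quad\P^y\text{-a.s.},\qquad
\E^x[\Gamma(\sigma,\tau)\mid\Fc_\sigma](\omega)=\E^y[Z_{\tau^\omega}]-f(y).
\]
The last quantity is negative because $y\in\Phi(S)$. This proves \eqref{strict}.

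Now write $T$ as a mixture of $(\tau_u)$, as in Remark~\ref{rem:quantile}. For a.e.\ $u$, we have $\tau_u\le\rho_S$ $\P^x$-a.s. Let $B_k:=\{\sigma<\infty,\ \E^{X_\sigma}[\overline Z]\le k\}\in\Fc_\sigma$. By \eqref{SE} and Fubini's theorem,
\[
0\le\E^x[\Gamma(\sigma,T)1_{B_k}]=\int_0^1\E^x[\Gamma(\sigma,\tau_u)1_{B_k}]\,du.
\]
By \eqref{strict}, for a.e.\ $u$ the integrand is nonpositive, and vanishes only if $B_k\cap\{\sigma<\tau_u\}$ is null. Hence $\P^x(B_k\cap\{\sigma<T\})=0$. Letting $k\to\infty$ gives $T\le\sigma$.
\end{proof}

\subsection{The Main Result}
The empty set is tame. By Proposition~\ref{prop:step}, we may define an increasing sequence of tame sets, and the fine closure of its union, by
\begin{equation}\label{iteration}
S_0:=\emptyset,\qquad S_{n+1}:=\Phi(S_n),\qquad R_\star:=\Big(\bigcup_nS_n\Big)^*.
\end{equation}

\begin{Theorem}\label{thm:main}
Let $X$ be a Hunt process, and let $Z$ satisfy Assumptions~\ref{asm:A} and~\ref{asm:B}. Then $R_\star$ is Borel, $R_\star=R_\star^r$, and the following hold.
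\begin{itemize}
\item[(i)] $R_\star$ is an equilibrium, it is optimal among $\Ec$, and $R_\star=\bigcap_{R\in\Ec}R^*$.
\item[(ii)] For every $x\in E$, the plan $\rho_{R_\star}$ is self-enforcing, with value $V(x,R_\star)$. Every self-enforcing plan $T$ at $x$ satisfies
\[
T\le\rho_{R_\star}\quad\P^x\text{-a.s.},\qquad\E^x[Z_T]\le V(x,R_\star).
\]
\item[(iii)] $\rho_{S_n}\downarrow\rho_{R_\star}$ a.s., and $U_{S_n}(x)\downarrow V(x,R_\star)$ for every $x\in E$.
\end{itemize}
In particular, this applies to $Z_t=\delta(t)f(X_t)$ whenever $\delta$ is as in Example~\ref{eg:DI}, $f\ge0$ is continuous, and \eqref{integrable} holds.
\end{Theorem}

\begin{proof}
Let $S_\infty:=\bigcup_nS_n$. Then $\rho_{S_\infty}=\inf_n\rho_{S_n}$, so $S_\infty$ is tame. By Lemma~\ref{lem:tame}(ii), $R_\star$ is Borel, $R_\star=R_\star^r$, and $\rho_{S_n}\downarrow\rho_{R_\star}$ a.s.

By \eqref{sandwich}, $\rho_{S_{n+1}}\le\hat\tau_{S_n}\le\rho_{S_n}$, so $\hat\tau_{S_n}\to\rho_{R_\star}$ a.s. Therefore, by \eqref{L1},
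\begin{equation}\label{limit}
f(x)\le U_{S_n}(x)=\E^x[Z_{\hat\tau_{S_n}}]\ \downarrow\ J(x,R_\star),\qquad\forall x\in E.
\end{equation}
Thus $J(\cdot,R_\star)\ge f$ everywhere. Equality holds on $R_\star$, because $R_\star=R_\star^r$. Hence $R_\star\in\Ec$ and $V(\cdot,R_\star)=J(\cdot,R_\star)$, which completes the proof of (iii).

By Remark~\ref{rem:SE}, $\rho_{R_\star}=\tau_{R_\star}$ is self-enforcing. Let $T$ be any self-enforcing plan at $x$. Starting from $T\le\rho_{S_0}=\infty$, Proposition~\ref{prop:bind} gives $T\le\rho_{S_n}$ for every $n$. So $T\le\rho_{R_\star}$. By Remark~\ref{rem:quantile}, $T$ is a mixture of stopping times bounded by $\rho_{S_n}$, so $\E^x[Z_T]\le U_{S_n}(x)$. With \eqref{limit}, this proves (ii).

Finally, let $R\in\Ec$ and apply (ii) to $T=\tau_R$. By Remark~\ref{rem:SE}, $V(x,R)\le V(x,R_\star)$ for all $x$. If $x\in R_\star$, then $\tau_R\le\rho_{R_\star}=0$ $\P^x$-a.s., which means that $x\in R^*$. Thus $R_\star\subseteq R^*$ for every $R\in\Ec$. Since $R_\star$ is an equilibrium equal to its fine closure, (i) follows.
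\end{proof}

\begin{Remark}
In the setting of \cite[Theorem 4.1]{HW21}, part (i) removes the reference measure, Hunt's hypothesis, and the restriction on competing equilibria. For the one-dimensional diffusions of \cite{HZ20}, fine closures are ordinary closures, and (i) reduces to the formula obtained there.
\end{Remark}

\subsection{An Application of Theorem~\ref{thm:main}}
In a game, players may coordinate on variables that do not affect their payoffs. It is therefore not obvious that such variables can be dropped from the state. They can, because they act only as a randomization device.

\begin{Corollary}\label{cor:reduce}
Let $X$ and $Y$ be Hunt processes on $E$ and $E'$. Let $\pi:E\to E'$ be continuous, and suppose that, under each $\P^x$, $\pi(X)$ has the law of $Y$ started at $\pi(x)$. Let $Z$ and $Z'$ be rewards for $X$ and $Y$, both satisfying Assumptions~\ref{asm:A} and~\ref{asm:B}, with $Z_t(\omega)=Z'_t(\pi\circ\omega)$. Then the corresponding sets \eqref{iteration} satisfy $R_\star=\pi^{-1}(R'_\star)$.
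\end{Corollary}

\begin{proof}
The set $R:=\pi^{-1}(R'_\star)$ is an equilibrium for $X$, and $R=R^r$. So $\rho_R\le\rho_{R_\star}$ a.s.\ by Theorem~\ref{thm:main}(ii).

Conversely, fix $x$, realize $Y$ as $\pi(X)$, and put $T:=\rho_{R_\star}$. Given $\Fc_t$, the law of $Y_{t+\cdot}$ depends only on $Y_t$. Hence $\{T\le t\}$ and the path of $Y$ are conditionally independent given $(Y_s)_{s\le t}$. Thus $T$ is a plan for $Y$ at $\pi(x)$. Stopping times of $Y$ are stopping times of $X$, so the tower property shows that this plan is self-enforcing. Theorem~\ref{thm:main}(ii), applied to $Y$, gives $T\le\rho_R$. The two hitting times therefore agree, and $R_\star=R_\star^r=R^r=R$.
\end{proof}

We now return to the butterfly spread of \cite[Section 4.4]{HW21}. There, $X$ is a planar Brownian motion and
\[
\delta(t)=\frac1{1+\beta t},\qquad f(x_1,x_2)=|x_1-x_2|\wedge a,\qquad a,\beta>0.
\]
The function
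\[
H(b):=b\int_0^\infty e^{-s}\sqrt{2\beta s}\,\tanh\big(b\sqrt{2\beta s}\big)\,ds
\]
increases continuously and strictly from $0$ to $\infty$. Let $a^*$ solve $H(a^*)=1$; this constant goes back to \cite{HN18}. Huang and Wang found the optimum within their class of equilibria for $a\le\sqrt2a^*$, and left the case $a>\sqrt2a^*$ open.

\begin{Proposition}
In this example, for every $a>0$,
\[
R_\star=\{x\in\R^2:|x_1-x_2|\ge a\wedge\sqrt2a^*\}.
\]
\end{Proposition}

\begin{proof}
Apply Corollary~\ref{cor:reduce} with $\pi(x)=|x_1-x_2|/\sqrt2$. Then $Y$ is a reflected Brownian motion on $[0,\infty)$. Up to a constant factor, its payoff is $y\wedge c$, where $c:=a/\sqrt2$. Since $Y$ immediately visits a neighborhood of its starting point, the set $R'_\star=(R'_\star)^r$ is closed. Let $\rho$ be its hitting time. For $y\notin R'_\star$, we have $\rho>0$ and $J(y,R'_\star)\ge y\wedge c$.

This is impossible for $y\ge c$, because $\delta(\rho)<1$. So $[c,\infty)\subseteq R'_\star$. It is also impossible for $\min R'_\star<y<c$. In that case $Y$ is a bounded martingale up to $\rho$, which gives $J(y,R'_\star)<\E^y[Y_\rho]=y$. Hence $R'_\star$ is a half-line. By Theorem~\ref{thm:main}(i), its endpoint is the largest $b\in[0,c]$ for which $[b,\infty)$ is an equilibrium.

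Since $\delta(t)=\int_0^\infty e^{-s}e^{-\beta st}ds$, for $0\le y\le b\le c$ we have
\[
J(y,[b,\infty))=b\int_0^\infty e^{-s}\,\frac{\cosh(y\sqrt{2\beta s})}{\cosh(b\sqrt{2\beta s})}\,ds.
\]
For $b>0$, the function $y\mapsto J(y,[b,\infty))-y$ is convex, vanishes at $b$, and has left derivative $H(b)-1$ there. It is thus nonnegative on $[0,b]$ if and only if $b\le a^*$. The endpoint is therefore $c\wedge a^*$.
\end{proof}

\section{Finely Continuous Payoffs and Hunt's Hypothesis}\label{sec:hunt}
In this section, $\delta$ is a fixed discount function as in Example~\ref{eg:DI}, and rewards have the form \eqref{Zdisc}. We no longer impose Assumption~\ref{asm:A}.

A Borel function $h$ is \emph{finely continuous} if $t\mapsto h(X_t)$ is a.s.\ right-continuous. For such $h$ and $c\in\R$, the set $G=\{h>c\}$ is tame, since $\rho_G=\inf\{q\in\Q_+:X_q\in G\}$ a.s. It also satisfies
\begin{equation}\label{level}
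\{h>c\}\subseteq G^r\subseteq\{h\ge c\}.
\end{equation}
A Borel function $u\ge0$ is \emph{$\alpha$-excessive} if $\E^x[e^{-\alpha t}u(X_t)]\le u(x)$ for all $x$ and $t$, with convergence as $t\downarrow0$. If $u$ is also bounded, then $e^{-\alpha t}u(X_t)$ is an a.s.\ c\`adl\`ag supermartingale.

We will use the following form of martingale convergence. If $\tau_n$ increases, $\xi_n\to\xi$ boundedly, and $\xi$ is measurable with respect to $\bigvee_n\Fc_{\tau_n}$, then
\begin{equation}\label{mart}
\E^x[\xi_n\mid\Fc_{\tau_n}]\to\xi\quad\P^x\text{-a.s.}
\end{equation}

\begin{Lemma}\label{lem:terminal}
Let $\eta\in\Tc$ be a.s.\ equal to a Borel function on $\Omega$. Suppose that, a.s., $\eta\le t\oplus\eta$ for all $t$ and $t\oplus\eta\to\eta$ as $t\downarrow0$. Then $x\mapsto\E^x[e^{-\alpha\eta}]$ is Borel and $\alpha$-excessive for every $\alpha>0$, and $x\mapsto\E^x[\delta(\eta)]$ is Borel and finely continuous. This applies in particular to the hitting time of a tame set.
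\end{Lemma}

\begin{proof}
For $u(x):=\E^x[e^{-\alpha\eta}]$, we have $\E^x[e^{-\alpha t}u(X_t)]=\E^x[e^{-\alpha(t\oplus\eta)}]$, which gives the first claim. The second follows because $\delta$ is a uniform limit of linear combinations of the functions $e^{-nt}$, $n\ge1$.
\end{proof}

\begin{Theorem}\label{thm:iff}
For a Hunt process $X$ and a discount function $\delta$ as in Example~\ref{eg:DI}, the following are equivalent.
\begin{itemize}
\item[(i)] For every bounded, finely continuous Borel payoff $f\ge0$, some equilibrium is optimal among $\Ec$.
\item[(ii)] Every bounded Borel $1$-excessive function is regular.
\item[(iii)] Every finely continuous Borel function is regular.
\end{itemize}
In particular, (i) does not depend on $\delta$.
\end{Theorem}

\begin{proof}
(ii)$\Rightarrow$(iii). Let $h$ be finely continuous and Borel, and let $\tau_n\to\tau$ $\P^x$-a.s. For $c\in\Q$, put $G:=\{h>c\}$ and $u(y):=\E^y[e^{-\rho_G}]$. By Lemma~\ref{lem:terminal} and (ii), $u$ is regular. Also, $\{u=1\}=G^r$. On $\{\tau<\infty,\ \limsup_nh(X_{\tau_n})>c\}$, \eqref{level} gives $u(X_{\tau_n})=1$ infinitely often. Hence $u(X_\tau)=1$, and so $h(X_\tau)\ge c$. This shows $\limsup_nh(X_{\tau_n})\le h(X_\tau)$ on $\{\tau<\infty\}$. The same argument applies to $-h$.

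(iii)$\Rightarrow$(i). A bounded payoff satisfies \eqref{integrable}, so Theorem~\ref{thm:main} applies.

(i)$\Rightarrow$(ii). Let $u$ be a bounded Borel $1$-excessive function which is not regular. We construct a payoff with no optimal equilibrium.

\emph{Step 1: a function which approaches $1$ without reaching it.} By Lemma~\ref{lem:regular}, there are $x_0\in E$, stopping times $\tau_n\uparrow\tau$, and $\eps>0$ such that
\[
\Lambda:=\big\{\tau<\infty,\ |\lim_nu(X_{\tau_n})-u(X_\tau)|>\eps\big\}
\]
has positive $\P^{x_0}$-probability. By quasi-left-continuity, $\Lambda\in\bigvee_n\Fc_{\tau_n}$ up to a null set.

Let $\eta$ be the first time at which the c\`adl\`ag process $u(X)$ has a jump of absolute size greater than $\eps$. Almost surely, $\eta$ is positive and is a Borel function of $(u(X_q))_{q\in\Q_+}$. Also, $t\oplus\eta\ge\eta$, with equality for $t<\eta$. By Lemma~\ref{lem:terminal}, $v(x):=\E^x[e^{-\eta}]$ is Borel and finely continuous, and $v<1$ everywhere.

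On $\Lambda$, we have $\tau_n<\tau$ and $\tau_n\oplus\eta\le\tau$ for all $n$. By the strong Markov property and \eqref{mart},
\begin{equation}\label{vto1}
v(X_{\tau_n})\ge\E^{x_0}[e^{-(\tau-\tau_n)}1_\Lambda\mid\Fc_{\tau_n}]\longrightarrow1\quad\P^{x_0}\text{-a.s.\ on }\Lambda.
\end{equation}

\emph{Step 2: a time which is foreseen from every initial state.} Let $\zeta_k$ be the hitting time of the tame set $\{v>1-1/k\}$, and let $\zeta:=\lim_k\zeta_k$. By \eqref{vto1}, $\P^{x_0}(\zeta<\infty)>0$. Since $v<1$ and $v(X)$ is right-continuous, $\zeta>0$ a.s. Moreover, $\zeta_k<\zeta$ a.s.\ on $\{\zeta<\infty\}$. Otherwise $\zeta_j=\zeta$ for all large $j$, which forces $v(X_\zeta)=1$. Finally, $t\oplus\zeta\ge\zeta$, with equality for $t<\zeta$.

By Lemma~\ref{lem:terminal},
\[
w(x):=\E^x[\delta(\zeta)]
\]
is Borel and finely continuous, with $0\le w<1$ and $w(x_0)>0$. The times $\sigma_k:=\zeta_k\wedge k$ are strictly smaller than $\zeta$ and increase to it. By \eqref{mart},
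\[
w(X_{\sigma_k})=\E^x[\delta(\zeta-\sigma_k)\mid\Fc_{\sigma_k}]\longrightarrow1_{\{\zeta<\infty\}}\quad\P^x\text{-a.s.},\qquad\forall x\in E.
\]
Consequently,
\begin{equation}\label{before}
\rho_{\{w>\lambda\}}\le\zeta\quad\text{a.s.},\qquad\forall\lambda<1.
\end{equation}

\emph{Step 3: the payoff.} For $k\ge1$, let
\[
c_k:=\frac k{k+1},\qquad\lambda_{k-1}:=\frac{c_k}{c_{k+1}}=1-\frac1{(k+1)^2}.
\]
Choose continuous functions $\varphi_k:[0,1]\to[0,1]$ equal to $0$ on $[0,\lambda_{k-1}]$ and to $1$ on $[\lambda_k,1]$. Set
\[
R_k:=\{w>\lambda_k\}^*,\qquad g_k(x):=\E^x[\delta(\rho_{R_k})],\qquad f:=\sup_{k\ge1}c_k\,g_k\,\varphi_k(w).
\]
By Lemma~\ref{lem:tame}(ii), $R_k$ is Borel and $R_k=R_k^r$. By Lemma~\ref{lem:terminal}, $g_k$ is Borel and finely continuous. It equals $1$ on $R_k$, and $g_k\ge w$ by \eqref{before}.

Since $w<1$ and $w(X)$ is right-continuous, each time has a right neighborhood on which only finitely many terms in $f(X)$ are nonzero. So $f$ is finely continuous and Borel, with $0\le f\le1$. If the $j$-th term is nonzero at $x$, then $w(x)>\lambda_{j-1}$, and that term is at most
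\begin{equation}\label{term}
c_j=c_{j+1}\lambda_{j-1}<c_{j+1}w(x).
\end{equation}
In particular,
\begin{equation}\label{f<w}
f<w\ \text{ on }\{w>0\},\qquad f=0\ \text{ on }\{w=0\}.
\end{equation}

\emph{Step 4: each $R_k$ is an equilibrium.} On $R_k$ we have $w\ge\lambda_k$ by \eqref{level}, and hence $f\ge c_k$. By Lemma~\ref{lem:tame}(ii),
\begin{equation}\label{Jk}
J(\cdot,R_k)\ge c_kg_k\ge c_kw\quad\text{on }E.
\end{equation}
Let $x\notin R_k$, so that $w(x)\le\lambda_k$. The terms of $f(x)$ with index $j>k$ vanish. The $k$-th term is at most $c_kg_k(x)$. By \eqref{term}, those with $j<k$ are at most $c_kw(x)$. So $f(x)\le J(x,R_k)$. On $R_k=R_k^r$ we have $J(\cdot,R_k)=f$. Thus $R_k\in\Ec$.

\emph{Step 5: no equilibrium is optimal.} Suppose $R$ is optimal among $\Ec$. Letting $k\to\infty$ in \eqref{Jk} gives $V(\cdot,R)\ge w$. On $R$ we have $V(\cdot,R)=f$, so \eqref{f<w} forces $f=0$ on $R$. By right-continuity, $f(X_{\rho_R})=0$ a.s.\ on $\{\rho_R<\infty\}$. Therefore $J(\cdot,R)=0$ and $V(x_0,R)=f(x_0)<w(x_0)$, a contradiction.
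\end{proof}

Condition (ii) is a form of the classical regularity principle of potential theory; see \cite{BG68,BG70}. To compare it with Hunt's hypothesis, recall that $R\in\B$ is \emph{polar} if $\rho_R=\infty$ a.s., \emph{thin} if $R^r=\emptyset$, and \emph{semipolar} if it is a countable union of thin sets. The next result is proved in Appendix~\ref{app:B}.

\begin{Corollary}\label{cor:hunt}
Consider property (i) of Theorem~\ref{thm:iff}.
\begin{itemize}
\item[(a)] For a L\'evy process in $\R^d$ with resolvent densities, it is equivalent to Hunt's hypothesis.
\item[(b)] For a Hunt process with continuous paths, it implies Hunt's hypothesis.
\item[(c)] It fails for some continuous Hunt process on $\R$ which has transition densities and satisfies Hunt's hypothesis.
\end{itemize}
\end{Corollary}

\begin{Remark}
By (a), Brownian motion in any dimension has optimal equilibria for all bounded, nonnegative, finely continuous Borel payoffs. On the other hand, Sun \cite{Sun26} recently constructed a pure-jump L\'evy process with smooth transition densities that violates Hunt's hypothesis. For that process, some such payoff has no optimal equilibrium. Every bounded, nonnegative, continuous payoff still has one, by Theorem~\ref{thm:main}.
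\end{Remark}

\appendix

\section{Proof of Lemma~\ref{lem:regular}}\label{app:A}
Let $\tau_n\to\tau$ $\P^x$-a.s., and put $\sigma_n:=\tau\wedge\inf_{m\ge n}\tau_m$. These stopping times increase to $\tau$, so by hypothesis $h(X_{\sigma_n})\to h(X_\tau)$ a.s.\ on $\{\tau<\infty\}$. Fix a path in this event.

If $\sigma_n=\tau$ for some $n$, then $\tau_m\ge\tau$ for all large $m$, and right-continuity gives $h(X_{\tau_m})\to h(X_\tau)$. If $\sigma_n<\tau$ for all $n$, then the left limit of $h(X)$ at $\tau$ equals $h(X_\tau)$. So $h(X)$ is continuous at $\tau$, and the same conclusion holds. For continuous $h$, the hypothesis follows from quasi-left-continuity. \qed

\section{Proof of Corollary~\ref{cor:hunt}}\label{app:B}
By Theorem~\ref{thm:iff}, we may replace property (i) by property (ii).

(a) We use two classical facts about L\'evy processes with resolvent densities. First, Hunt's hypothesis holds if and only if every bounded $1$-potential $u$ of a finite, compactly supported measure satisfies
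\begin{equation}\label{regpot}
\E^x[e^{-\tau_n}u(X_{\tau_n})]\to\E^x[e^{-\tau}u(X_\tau)]\quad\text{for all }x\text{ and all stopping times }\tau_n\uparrow\tau.
\end{equation}
See \cite{BG70}, and the statements in \cite[Proposition 1.1]{HSZ} and \cite[Section 1]{HS}. Second, every Lebesgue integrable $1$-excessive function is the $1$-potential of a finite measure; see \cite[Section I.3]{Bertoin}.

Property (ii) implies \eqref{regpot} by dominated convergence, and so implies Hunt's hypothesis. Conversely, assume Hunt's hypothesis, and let $u$ be bounded, Borel and $1$-excessive. The function $h(x):=\E^x\int_0^\infty e^{-t-|X_t|^2}dt$ is positive, continuous, integrable and $1$-excessive. So $u_k:=u\wedge kh$ is the $1$-potential of a finite measure. Split this measure into countably many compactly supported pieces. The potential of each piece satisfies \eqref{regpot}. By dominated convergence for series, so does $u_k$.

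By quasi-left-continuity, $e^{-\tau}u_k(X_\tau)$ is measurable with respect to $\bigvee_n\Fc_{\tau_n}$. The supermartingale property therefore gives $\lim_ne^{-\tau_n}u_k(X_{\tau_n})\ge e^{-\tau}u_k(X_\tau)$, and \eqref{regpot} forces equality a.s. By Lemma~\ref{lem:regular}, $u_k$ is regular. On any given ball, $u=u_k$ for large $k$. Since paths are locally bounded, $u$ is regular.

(b) Suppose Hunt's hypothesis fails. Then some thin set is not polar. Hitting times can be approximated by those of compact subsets, so there is a compact thin set $K$ which is not polar. Since $\rho_K>0$ a.s., the Markov property yields $x\notin K$ with $\P^x(\rho_K<\infty)>0$.

On continuous paths, $\rho_K$ is a Borel function. By Lemma~\ref{lem:terminal}, $u(y):=\E^y[e^{-\rho_K}]$ is Borel and $1$-excessive, and $u<1$ everywhere. Under $\P^x$, the times $\tau_n:=n\wedge\inf\{t\ge0:\operatorname{dist}(X_t,K)\le1/n\}$ are strictly smaller than $\rho_K$ and increase to it. By \eqref{mart},
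\[
u(X_{\tau_n})=\E^x[e^{-(\rho_K-\tau_n)}\mid\Fc_{\tau_n}]\longrightarrow1>u(X_{\rho_K})\quad\text{on }\{\rho_K<\infty\}.
\]
So $u$ is not regular.

(c) Let $X$ move as a Brownian motion on $(-\infty,0)$ until it reaches $0$, and as a reflected Brownian motion once it is in $[0,\infty)$. Diffusions with such one-way points are classical; see \cite{Li21} for their relation to Hunt's hypothesis. This is a continuous Hunt process with transition densities. Every $x$ belongs to $\{x\}^r$, so only the empty set is thin, and Hunt's hypothesis holds. The function $1_{(-\infty,0)}$ is $1$-excessive. It is not regular, as one sees from the hitting times of $-1/n$ under $\P^{-1}$. \qed

\end{document}
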